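# Recall of Polynomial Scores in the $\ell_p$ Model of Decision Making

Claude

*Autonomous unpublished manuscript*

## Abstract

Applicants are often ranked by a score fitted to past data, and the form of that score can suit one group better than another. Cohen-Addad, Gavva, Karthik, Mathieu and Namrata quantified this in a model where each applicant has $d$ independent uniform attributes and the deserving applicants are those of largest $\ell_p$-norm. They found the limiting recall of linear regression when half of the applicants are selected. In this article, we determine how far polynomial scores can improve on it in the same model. Fix the fraction to be selected and an integer $k$. For every $p\in[1,\infty]$, we find the limiting optimal recall of all polynomials with degree at most $k$ in each attribute and total degree $o(d^{1/4})$. Degree-$k$ least squares without interaction terms attains this optimum from $\omega(d\log d)$ examples. We also show that the order $d^{1/4}$ is exact: for every fixed finite $p\notin\{1,\dots,k\}$ and every $c>0$, total degree $cd^{1/4}$ allows a strictly larger asymptotic recall.

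## 1 Introduction

A college or an employer that ranks applicants by a published formula makes two decisions. It chooses the form of the formula, such as a weighted average of grades, and it then fits the coefficients to historical records. When the ranking serves some group poorly, it matters which decision is at fault. Poor coefficients can be repaired with more data or a better loss function, whereas a poor form has to be replaced.

Suppose, for instance, that success in some group comes from excellence in a few subjects, and that linear regression overlooks many of its best members. The institution could optimize recall directly instead of squared error. It could add powers of the grades to the formula. It could also add *interaction terms*, that is, products of grades in different subjects. Which of these remedies works, and by how much?

### 1.1 State-of-the-Art

Cohen-Addad, Gavva, Karthik, Mathieu and Namrata [1] model an applicant as a uniform point of $[0,1]^d$ whose merit is its $\ell_p$-norm. Their main theorem says that if linear regression selects half of the applicants, then its recall tends to
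$$1-\frac1\pi\arctan\sqrt{\frac{(p+2)^2}{6p+3}-1}.\tag{1}$$
The proof fixes a finite $p$ and lets first the number of applicants and then $d$ tend to infinity. Their experiments suggest polynomial regression without interaction terms as a remedy, but they prove nothing about it. We know of no later sharpening of their theorem. The joint Gaussian limit of several norms, which underlies (1), belongs to a family of results of Kabluchko, Prochno and Thäle [2].

A central limit theorem evaluates one explicit score. To rule out *all* polynomial scores, one has to control the sign of an arbitrary polynomial. In Gaussian space, a main tool for this is the strong anticoncentration of Kane [3], developed in [4, 5]. Diakonikolas, Kane, Liu and Pittas [6] combined it with smoothing and a replacement argument to prove lower bounds against polynomial threshold tests, and Diakonikolas and Kane [7] recently gave a sharp form of it. These works do not address the optimal recall in the model of [1]. Nagda and Wein [8] point out that an analogous question in hypothesis testing is open, namely whether thresholding the $L^2$ projection is the best polynomial threshold test. We answer the question only for the model of [1].

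### 1.2 Our Results

All our results are for the model of [1], with a fixed selection fraction and a fixed bound $k$ on the degree in each attribute.

First, we compute the limiting recall of degree-$k$ polynomial regression without interaction terms. When half of the applicants are selected, it is
$$1-\frac1\pi\arcsin\prod_{j=1}^k\frac{|p-j|}{p+j+1},\tag{2}$$
which reduces to (1) for $k=1$. We allow $p$ to depend arbitrarily on $d$, and we need only $\omega(d\log d)$ training examples.

Next, we show that this recall is asymptotically optimal among all polynomials of degree at most $k$ in each attribute and total degree $o(d^{1/4})$, however their coefficients are chosen. This is our main result. In particular, (1) is an asymptotic upper bound for every multilinear score of total degree $o(d^{1/4})$.

Finally, we show that the condition on the total degree is necessary. For fixed finite $p\notin\{1,\dots,k\}$, we construct better scores of total degree at most $cd^{1/4}$, for any $c>0$.

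### 1.3 Outline of the Article

We state the model and the theorem in Section 2. We then derive the degree that a group needs (Section 3), explain the exponent $1/4$ (Section 4), and conclude (Section 5). The theorem is proved in Appendix A.

## 2 Our Message: Powers Help, Low-Order Interactions Do Not

We begin with notation. For integers $D\ge k\ge1$, let $\mathcal P_{k,D}$ be the space of real polynomials in $x_1,\dots,x_d$ of degree at most $k$ in each variable and total degree at most $D$. Let $\mathcal A_k\subseteq\mathcal P_{k,k}$ be the space of *additive* polynomials $\sum_iq_i(x_i)$ with $\deg q_i\le k$.

**Our Message.** It is argued in [1] that the regression method should be adapted to each group. We show that, in their model, the adaptation that counts is the degree in each single attribute. Once that degree is fixed, neither another training procedure nor interactions of total degree $o(d^{1/4})$ can raise the limiting recall.

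**Setting.** We consider one group at a time. An applicant is a uniform vector $x\in[0,1]^d$, and a fraction $\tau\in(0,1)$ is to be selected. For a score $S(x)$ whose law has no atoms, let $\mathrm{Top}(S)$ be the event $\{S>t\}$, with $t$ chosen so that its probability is $\tau$. The deserving applicants are $T=\mathrm{Top}(\|x\|_p)$, where $p\in[1,\infty]$ depends on the group. The recall of a nonconstant polynomial $Q$ is
$$\mathrm{rec}(Q)=\Pr[\mathrm{Top}(Q)\cap T]/\tau .$$
This is the almost sure limit of the recall on a growing pool of applicants. A constant score selects at random and has recall $\tau$. Let $\mathrm{OPT}_{k,D}(d,p)$ be the supremum of $\mathrm{rec}(Q)$ over nonconstant $Q\in\mathcal P_{k,D}$.

*Degree-$k$ regression* receives $N$ independent applicants, each labeled by $\|x\|_p/d^{1/p}$ as in [1], and returns a least squares fit $\widehat Q\in\mathcal A_k$.

Let $Z_1,Z_2$ be independent standard Gaussians, and let $z$ satisfy $\Pr[Z_1>z]=\tau$. Define
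$$\sigma=\sigma_{k,p}=\prod_{j=1}^k\frac{|p-j|}{p+j+1},\qquad \sigma_{k,\infty}=1,\qquad\rho=\sqrt{1-\sigma^2},$$
$$\Lambda_{k,p}(\tau)=\frac1\tau\Pr[Z_1>z,\ \rho Z_1+\sigma Z_2>z].$$

**Theorem 1.** *Fix an integer $k\ge1$ and $\tau\in(0,1)$.*

*(a) There is a constant $C=C(k,\tau)$ such that, for all $d\ge1$, $D\ge k$ and $p\in[1,\infty]$,*
$$\bigl|\mathrm{OPT}_{k,D}(d,p)-\Lambda_{k,p}(\tau)\bigr|\le C\left((D^4/d)^{1/8}+d^{-1/64}\right).$$

*(b) Let $d\to\infty$ and $N/(d\log d)\to\infty$, and let $p=p(d)\in[1,\infty]$ be arbitrary. Then degree-$k$ regression satisfies $\mathrm{rec}(\widehat Q)-\Lambda_{k,p}(\tau)\to0$ in probability.*

*(c) For every fixed $p\in[1,\infty)\setminus\{1,\dots,k\}$ and every $c>0$,*
$$\liminf_{d\to\infty}\ \mathrm{OPT}_{k,\lfloor cd^{1/4}\rfloor}(d,p)>\Lambda_{k,p}(\tau).$$

Thus, for $p$ as in (c) and $N$ as in (b), degree-$k$ regression is asymptotically optimal in $\mathcal P_{k,D}$ **if and only if** $D=o(d^{1/4})$. For $p\in\{1,\dots,k\}$ its limiting recall is already $1$. We have not optimized the exponents $1/8$ and $1/64$.

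For $\tau=1/2$, the event defining $\Lambda_{k,p}$ is a wedge of angle $\pi-\arcsin\sigma$, which gives (2). For $k=1$ we have $\sigma=(p-1)/(p+2)$ and $\rho=\sqrt{6p+3}/(p+2)$, which gives (1).

## 3 Polynomial Regression

Every polynomial of total degree at most $k$ lies in $\mathcal P_{k,k}$. So (2) is also the best limiting recall of all such polynomials when $\tau=1/2$. For a group with $p=9$, it is about $0.74$, $0.86$, $0.94$ and $0.98$ for $k=1,2,3,4$. For large $p$, the degree that a group needs is of order $\sqrt p$.

**Corollary 2.** *Let $\tau=1/2$ and fix $\varepsilon\in(0,1/2)$. For finite $p$, let $k(p)$ be the least $k$ such that $\lim_{d\to\infty}\mathrm{OPT}_{k,k}(d,p)\ge1-\varepsilon$. Then, as $p\to\infty$,*
$$k(p)\sim\sqrt{p\,\ln\frac1{\sin\pi\varepsilon}}.$$

*Proof.* By Theorem 1(a), the condition on $k$ is $\sigma_{k,p}\le\sin\pi\varepsilon$, and $\sigma_{k,p}$ is nonincreasing in $k$. For $k=O(\sqrt p)$,
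$$\ln\sigma_{k,p}=\sum_{j=1}^k\ln\Bigl(1-\frac{2j+1}{p+j+1}\Bigr)=-\frac{k^2}p+o(1).\qquad\square$$

## 4 On Adding Interaction Terms

We now describe the proof informally. After centering and scaling, $\|x\|_p^p$ splits as $L+R$, where $L\in\mathcal A_k$ and $R$ is orthogonal to $\mathcal P_{k,D}$. Regression learns $L$. Orthogonality does not prove that this is optimal, since a polynomial can be uncorrelated with $R$ while its *sign* depends on $R$.

Part (c) exploits this. For a centered univariate polynomial $q$ of degree at most $k$, the product $\prod_j(1+\mathrm it\,q(x_j))$ has degree at most $k$ in each variable. Its modulus, however, depends on $\sum_jq(x_j)^2$, which can be correlated with $R$. This dependence becomes visible when $t$ is of order $d^{-1/4}$. At that scale the normalized product can be truncated to degree of order $t\sqrt d=d^{1/4}$.

Part (a) shows that no smaller order suffices. We replace the decision $\mathbf 1_{Q>0}$ by a smooth function $F$. As a function of any one coordinate, $F$ is close to a polynomial of degree $k$, and the expected errors *summed over all $d$ coordinates* are of order $D^2$. Each summand of $R$ has size $d^{-1/2}$, so the effect of $R$ on the decision is of order $D^2/\sqrt d$.

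## 5 Conclusion

It was known that the recall of linear regression depends on the geometry of a group [1]. We have shown that, in the same model, this loss is shared by all multilinear scores of total degree $o(d^{1/4})$, and we have found the corresponding limit for every fixed degree in each attribute. Above the threshold we prove only a strict improvement. The optimal recall there remains to be determined, as does the effect of dependence between attributes.

## A Proof of Theorem 1

We write $\Lambda=\Lambda_{k,p}(\tau)$. In A.1–A.3, $C$ denotes a constant that depends only on $k$ and $\tau$ and may change from line to line. The symbol $\|\cdot\|$ denotes the Euclidean or $\ell^2$ norm.

### A.1 Smoothing the Decision

Let $\omega=(\omega_1,\dots,\omega_d)$ be uniform on $\Omega=(S^2)^d$, and put $x_i=(1+\omega_{i,3})/2$. By Archimedes' theorem, $x$ is uniform on $[0,1]^d$. We write $\mathbb E_i$ for the expectation over $\omega_i$ alone.

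**Theorem 3.** *Let $Q\in\mathcal P_{k,D}$ be nonzero and let $\delta\in(0,1]$. There are a function $F:\Omega\to[0,1]$ and functions $\mathcal E_i\ge0$, with $\mathcal E_i$ not depending on $\omega_i$, such that*
$$\Pr[F\ne\mathbf 1_{Q>0}]\le C\delta,\qquad\sum_i\mathbb E\,\mathcal E_i\le\frac{5D^2}{\delta^2},\qquad\sum_i\mathbb E\sqrt{\mathcal E_i}\le\frac{3D\sqrt d}{\delta}.\tag{3}$$
*Moreover, for every $i$ and every $r\in L^2[0,1]$ orthogonal to the polynomials of degree at most $k$,*
$$\bigl(\mathbb E_i|F-\mathbb E_iF|^{10}\bigr)^{1/10}\le C\sqrt{\mathcal E_i},\qquad\bigl|\mathbb E_i[F\,r(x_i)]\bigr|\le C\,\mathcal E_i\,\|r\|_{L^2}.\tag{4}$$

The proof needs some preparation. Let $H_k$ be the space of restrictions to $S^2$ of polynomials of degree at most $k$. For $a=1,2,3$, let $J_a$ be differentiation along the rotation about the $a$th axis. These operators preserve $H_k$, and $|\nabla g|^2=\sum_a(J_ag)^2$. We use three standard facts about the uniform probability measure on $S^2$.

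- **(S1)** The space $H_k$ is rotation invariant and has dimension $K=(k+1)^2$, so $\sup g^2\le K\,\mathbb Eg^2$ for $g\in H_k$. Hence $\sup\|V\|^2\le K\,\mathbb E\|V\|^2$ for every vector $V$ with entries in $H_k$.
- **(S2)** Lipschitz functions satisfy the Poincaré inequality $\operatorname{Var}g\le\frac12\mathbb E|\nabla g|^2$ and the Sobolev inequality $\|g-\mathbb Eg\|_{L^{10}}^2\le C\,\mathbb E|\nabla g|^2$.
- **(S3)** Averaging $g\in H_k$ over circles of constant height gives a polynomial of degree at most $k$ in the height. So, for $r$ as in Theorem 3, $r(x_i)$ is orthogonal to $H_k$.

Let $\mathcal H$ be the space of restrictions to $\Omega$ of polynomials of degree at most $k$ in each $\omega_i$ and total degree at most $D$. It contains $\mathcal P_{k,D}$ and is preserved by $J_{i,a}$, the operator $J_a$ acting on $\omega_i$. Call $V:\Omega\to\ell^2$ *admissible* if it is a finite sum $\sum_jg_jv_j$ with $g_j\in\mathcal H$ and $v_j\in\ell^2$. Put $\|\nabla_iV\|^2=\sum_a\|J_{i,a}V\|^2$ and $\|\nabla V\|^2=\sum_i\|\nabla_iV\|^2$.

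The first lemma is strong anticoncentration on $\Omega$. Its proof adapts the Gaussian arguments of [3, 5] and [7, Lemma 7].

**Lemma 4.** *If $V$ is admissible and $\lambda>0$, then $\Pr[\|\nabla V\|>\lambda\|V\|]\le CD/\lambda$.*

*Proof.* We first show that a real trigonometric polynomial $g$ of degree at most $D$ satisfies, for uniform $t\in[0,2\pi]$ and $v>0$,
$$\Pr_t\bigl[|g'(t)|>v|g(t)|\bigr]\le4D/v.\tag{5}$$
Assume $g\neq0$. Factoring gives $|g(t)|=c\prod_{j=1}^n|1-a_je^{\mathrm it}|$ with $n\le2D$ and $|a_j|\le1$. The function $B(w)=\sum_j(1-a_jw)^{-1}$ has nonnegative real part in the unit disk, and $g'/g=\operatorname{Im}B(e^{\mathrm it})$ away from the zeros of $g$. The rational function $B/(B+v)$ is bounded in the disk. Its real part is nonnegative, is at least $1/2$ where $|B|\ge v$, and has mean $n/(n+v)$ on the circle. Markov's inequality gives (5).

Since $V$ takes values in a finite-dimensional subspace, we may assume that it has finitely many entries. Fix an axis $a$ and put $\Gamma^2=\sum_i\|J_{i,a}V\|^2$. For independent uniform sign vectors $\xi$ and $\epsilon$, put
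$$g=\langle\xi,V\rangle,\qquad\dot g=\sum_i\epsilon_iJ_{i,a}g.$$
Rotating each $\omega_i$ about axis $a$ by the angle $\epsilon_it$ preserves the measure on $\Omega$. It turns $g$ into a trigonometric polynomial in $t$ of degree at most $D$, with derivative $\dot g$. By (5), $\Pr[|\dot g|>v|g|]\le4D/v$.

Now fix $\omega$. Over the signs, $\mathbb E\dot g^2=\Gamma^2$, and two applications of Khintchine's inequality give $\mathbb E\dot g^4\le9\Gamma^4$. By Paley–Zygmund, $|\dot g|\ge\Gamma/2$ with probability at least $1/16$. By Chebyshev, $|g|>6\|V\|$ with probability at most $1/36$. As $1/16-1/36>1/30$, we get
$$\Pr\bigl[\Gamma>\lambda\|V\|/\sqrt3\bigr]\le30\Pr\bigl[|\dot g|>\lambda|g|/(12\sqrt3)\bigr]\le CD/\lambda.$$
A union bound over the three axes completes the proof. $\square$

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1/\sqrt2]$, equals $1/2$ on $[-1/2,1/2]$, and equals $1$ on $[1/\sqrt2,\infty)$. The next lemma concerns a single sphere. What matters is that its second bound is linear in $\mathcal E$.

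**Lemma 5.** *Let $V=(V_0,V_1,\dots):S^2\to\ell^2$ be a nowhere zero finite sum $\sum_jg_jv_j$ with $g_j\in H_k$ and $v_j\in\ell^2$. Put*
$$\nu=\frac{V_0}{\|V\|},\qquad F=\psi(\nu),\qquad\mathcal E=\mathbb E\Bigl[\mathbf 1_{|\nu|>1/8}\frac{\|\nabla V\|^2}{\|V\|^2}\Bigr].$$
*Then $\|F-\mathbb EF\|_{L^{10}}\le C\sqrt{\mathcal E}$ and $\operatorname{dist}_{L^2}(F,H_k)\le C\mathcal E$.*

*Proof.* We have $|\nabla\nu|\le\|\nabla V\|/\|V\|$, and $\psi'(\nu)=0$ where $|\nu|\le1/8$. So the first bound follows from (S2). For the second, let $B=\{|\nu|\le1/8\}$ and consider two cases.

*Case 1: $\Pr[B]\ge1/(2K)$.* Let $\zeta$ be the function of $|\nu|$ that is $0$ up to $1/8$, is $1$ from $1/2$ on, and is linear in between. By (S2), $\|\zeta-\mathbb E\zeta\|_{L^4}\le C\sqrt{\mathcal E}$. Since $\zeta$ vanishes on $B$, this gives $\Pr[B]^{1/4}\,\mathbb E\zeta\le C\sqrt{\mathcal E}$, and hence $\|\zeta\|_{L^4}\le C\sqrt{\mathcal E}$. Finally $|F-\frac12|\le\zeta^2$, so $\|F-\frac12\|_{L^2}\le\|\zeta\|_{L^4}^2\le C\mathcal E$.

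*Case 2: $\Pr[B]<1/(2K)$.* Applying (S1) to $(J_aV)_a$ gives $\mathbb E[\mathbf 1_B\|\nabla V\|^2]\le\frac12\mathbb E\|\nabla V\|^2$. Let $\bar V=\mathbb EV$. By (S2) and (S1),
$$\mathbb E\|V-\bar V\|^2\le\tfrac12\mathbb E\|\nabla V\|^2\le\mathbb E[\mathbf 1_{B^c}\|\nabla V\|^2]\le\mathcal E\sup\|V\|^2\le K\mathcal E\,\mathbb E\|V\|^2.$$
If $K\mathcal E>1/2$, the claim is trivial because $|F|\le1$. Otherwise the display gives $\mathbb E\|V\|^2\le2\|\bar V\|^2$. Thus $\bar V\ne0$ and, by (S1),
$$\sup\|V-\bar V\|^2\le2K^2\mathcal E\,\|\bar V\|^2.$$
The function $\Psi(v)=\psi(v_0/\|v\|)$ has first and second derivatives of norm at most $C/\|v\|$ and $C/\|v\|^2$. Therefore, when $v$ and $v+h$ are nonzero,
$$|\Psi(v+h)-\Psi(v)-\Psi'(v)h|\le C\|h\|^2/\|v\|^2.$$
For $\|h\|\le\|v\|/2$ this is Taylor's theorem, and for larger $h$ each of the three terms obeys the bound. Take $v=\bar V$ and $h=V-\bar V$. Then $F$ is uniformly within $C\mathcal E$ of $\Psi(\bar V)+\Psi'(\bar V)(V-\bar V)$, which lies in $H_k$. $\square$

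*Proof of Theorem 3.* Let $G_m$ be the vector of all $J_{b_1}\cdots J_{b_m}Q$ with $b_1,\dots,b_m\in[d]\times[3]$. Thus $G_0=Q$ and $\|\nabla G_m\|=\|G_{m+1}\|$. For $s\ge0$, define
$$V_s=\Bigl(\sqrt{s^m/m!}\;G_m\Bigr)_{m\ge0},\qquad M_s=\|V_s\|^2=\sum_{m\ge0}\frac{s^m}{m!}\|G_m\|^2.$$
The operators $J_b$ are bounded on the finite-dimensional space $\mathcal H$. So the coefficient vectors of $G_m$ in a basis of $\mathcal H$ grow in norm at most exponentially in $m$. Hence $V_s$ is admissible, the series converges for all $s$, and
$$M_0=Q^2,\qquad\|\nabla V_s\|^2=\partial_sM_s.$$
For $s>0$ the vector $V_s$ is nowhere zero. Indeed, if all $G_m$ vanished at $\omega$, then by analyticity $Q$ would vanish on the orbit of $\omega$ under every one-parameter subgroup of $SO(3)^d$. These orbits cover $\Omega$.

Put $s_0=\delta^2/D^2$. As in [7, Lemma 7], we apply anticoncentration to the vector of all derivatives at once. By convexity, $\partial_sM_s\ge(M_s-Q^2)/s$. So $M_{s_0}>2Q^2$ implies $\|\nabla V_{s_0}\|^2>\|V_{s_0}\|^2/(2s_0)$, and Lemma 4 gives
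$$\Pr[M_{s_0}>2Q^2]\le CD\sqrt{s_0}=C\delta.\tag{6}$$

Next we choose $s$ by averaging. At each $\omega$, the function $M_s$ is nondecreasing in $s$ and starts at $Q^2$. Therefore
$$\int_0^{s_0}\mathbf 1_{M_s<64Q^2}\,\frac{\partial_sM_s}{M_s}\,ds\le\ln64<5.$$
By Fubini's theorem, some $s\in(0,s_0]$ satisfies
$$\mathbb E\Bigl[\mathbf 1_{M_s<64Q^2}\frac{\|\nabla V_s\|^2}{\|V_s\|^2}\Bigr]\le\frac5{s_0}.\tag{7}$$
For this $s$, put
$$\nu=\frac Q{\|V_s\|},\qquad F=\psi(\nu),\qquad\mathcal E_i=\mathbb E_i\Bigl[\mathbf 1_{|\nu|>1/8}\frac{\|\nabla_iV_s\|^2}{\|V_s\|^2}\Bigr].$$
If $M_{s_0}\le2Q^2$, then $|\nu|\ge1/\sqrt2$ and $F=\mathbf 1_{Q>0}$. So (6) gives the first bound in (3). The second is (7), and the third follows by Cauchy–Schwarz. Lemma 5 on the $i$th sphere, together with (S3), gives (4). $\square$

### A.2 The Optimal Recall: Part (a)

Put $\delta_0=(D^4/d)^{1/8}+d^{-1/64}$. By enlarging $C$, we may assume that $\delta_0\le1$ and that $d$ is large in terms of $k$ and $\tau$.

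For finite $p$, the function $u^p$ on $[0,1]$ has mean $\mu=1/(p+1)$ and variance
$$v=\frac{p^2}{(2p+1)(p+1)^2}\ge\frac1{12p}.$$
Write $f(u)=(u^p-\mu)/\sqrt v=\ell(u)+r(u)$, where $\ell$ is the projection of $f$ in $L^2[0,1]$ onto the polynomials of degree at most $k$. The classical distance formula from the proof of Müntz's theorem [9, Section 4.2] states that
$$\operatorname{dist}_{L^2[0,1]}\bigl(u^p,\operatorname{span}\{1,u,\dots,u^k\}\bigr)=\frac1{\sqrt{2p+1}}\prod_{j=0}^k\frac{|p-j|}{p+j+1}.$$
Dividing by $\sqrt v$ gives $\|r\|_{L^2}=\sigma$, and so $\|\ell\|_{L^2}=\rho>0$. Both $\ell$ and $r$ have mean zero. Also $|f|\le\sqrt{12p}$, and $|\ell|\le(k+1)\rho$ by (S1). Define
$$L=\frac1{\sqrt d}\sum_i\ell(x_i),\qquad R=\frac1{\sqrt d}\sum_ir(x_i),\qquad X=L+R.$$
Then $T=\mathrm{Top}(X)$. We treat moderate and large $p$ separately.

**Theorem 6.** *Let $p\le d^{7/8}$ and $\delta\in[\delta_0,1]$. There is a nondecreasing $(C/\delta)$-Lipschitz function $\bar h:\mathbb R\to[0,1]$ such that every nonzero $Q\in\mathcal P_{k,D}$ satisfies*
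$$\bigl|\Pr[\{Q>0\}\cap T]-\mathbb E[\mathbf 1_{Q>0}\,\bar h(L)]\bigr|\le C\delta.\tag{8}$$
*Moreover,*
$$\bigl|\mathbb E[\mathbf 1_{\mathrm{Top}(L)}\,\bar h(L)]-\tau\Lambda\bigr|\le C\delta.\tag{9}$$

*Proof.* Note that $D^2/\sqrt d\le\delta^4$ and $\sqrt{p/d}\le\delta^4$. Choose a smooth nondecreasing $h$ that is $0$ below $z$ and $1$ above $z+\delta$, with $|h^{(j)}|\le C\delta^{-j}$ for $j\le3$. Put $\bar h(u)=\mathbb Eh(u+\sigma Z_2)$.

By the Berry–Esseen theorem, $X$ is within Kolmogorov distance $C\sqrt{p/d}\le C\delta$ of a standard Gaussian. Since $T$ and $\{X>z\}$ are nested, it follows that $\mathbb E|h(X)-\mathbf 1_T|\le C\delta$. Take $F$ from Theorem 3. To prove (8), it suffices to show that
$$|\mathbb E[Fh(X)]-\mathbb E[F\bar h(L)]|\le C\delta.$$

We use Lindeberg's replacement method inside $h$, leaving the argument of $F$ unchanged. Let $Z_1',\dots,Z_d'$ be new independent standard Gaussians. For $i=1,\dots,d$ in turn, replace the summand $f(x_i)$ of $X$ by $\ell(x_i)+\sigma Z_i'$. This takes us from $\mathbb E[Fh(X)]$ to $\mathbb E[F\bar h(L)]$.

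At step $i$, condition on everything except $\omega_i$ and $Z_i'$. Let $S$ be the sum of the other summands, divided by $\sqrt d$. Taylor expansion at $S$ shows that the conditional expectation decreases by
$$\frac{h'(S)}{\sqrt d}\,\mathbb E_i[F\,r(x_i)]+\frac{h''(S)}{2d}\,\mathbb E_i[F\,g(x_i)]+O\Bigl(\frac{\sqrt p}{\delta^3d^{3/2}}\Bigr),\qquad g=f^2-\ell^2-\sigma^2.$$
By (4), the first expectation is at most $C\mathcal E_i$ in absolute value. The function $g$ has mean zero, $\|g\|_{L^1}\le2$ and $|g|\le Cp$, so $\|g\|_{L^{4/3}}\le Cp^{1/4}$. By Hölder's inequality and (4),
$$|\mathbb E_i[Fg(x_i)]|=|\mathbb E_i[(F-\mathbb E_iF)g(x_i)]|\le Cp^{1/4}\sqrt{\mathcal E_i}.$$
Summing over $i$ with (3), the total change is at most
$$\frac{C\,(D^2+p^{1/4}D+\sqrt p)}{\delta^3\sqrt d}\le C\delta.$$
This proves (8).

Since $|\ell|/\rho\le k+1$, the variable $L/\rho$ is within Kolmogorov distance $C/\sqrt d$ of $Z_1$. Replacing $\mathrm{Top}(L)$ by $\{L>\rho z\}$ in (9) therefore costs at most $C/\sqrt d$. So does replacing $L$ by $\rho Z_1$, because $u\mapsto\mathbf 1_{u>\rho z}\bar h(u)$ is monotone with values in $[0,1]$. The result is $\mathbb E[\mathbf 1_{Z_1>z}\,h(\rho Z_1+\sigma Z_2)]$, which is within $\delta$ of $\tau\Lambda$. $\square$

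When $p$ is large, merit depends essentially only on the coordinates close to $1$. We show that these are too few to affect the decision.

**Theorem 7.** *Let $d^{7/8}<p\le\infty$. Every nonzero $Q\in\mathcal P_{k,D}$ satisfies*
$$\bigl|\Pr[\{Q>0\}\cap T]-\tau\Pr[Q>0]\bigr|\le C\delta_0.$$

*Proof.* Put $\eta=d^{-5/6}$ and $\tilde x_i=x_i\mathbf 1_{x_i>1-\eta}$. Write $T=\{\|x\|_p>t\}$, and let $\tilde T=\{\|\tilde x\|_p>t\}\subseteq T$.

Except with probability at most $e^{-d\eta/2}$, some coordinate exceeds $1-\eta/2$. On that event $\|x\|_\infty=\|\tilde x\|_\infty$, and for finite $p$,
$$\|x\|_p^p\le\|\tilde x\|_p^p+d(1-\eta)^p\le\bigl(1+de^{-p\eta/2}\bigr)\|\tilde x\|_p^p.$$
As $p\eta\ge d^{1/24}$, in both cases $\|x\|_p\le b\|\tilde x\|_p$ with $b=1+d^{-2}$, for large $d$. The set $\{x\in[0,1]^d:\|x\|_p\le bt\}$ lies in the dilate by $b$ of $\{x\in[0,1]^d:\|x\|_p\le t\}$. Hence
$$\Pr[T\setminus\tilde T]\le e^{-d\eta/2}+\Pr[t<\|x\|_p\le bt]\le e^{-d\eta/2}+b^d-1\le C/d.$$

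Take $F$ from Theorem 3 with $\delta=\delta_0$. In $\mathbb E[F\mathbf 1_{\tilde T}]$, replace the arguments of $\mathbf 1_{\tilde T}$ by independent copies, one at a time. We end at $\mathbb E[F]\Pr[\tilde T]$. At step $i$, with the other variables fixed, the indicator is a function $\varphi(x_i)\in\{0,1\}$ that is constant on $[0,1-\eta]$. By Hölder's inequality and (4), the conditional change has absolute value
$$\bigl|\mathbb E_i[(F-\mathbb E_iF)(\varphi(x_i)-\varphi(0))]\bigr|\le C\sqrt{\mathcal E_i}\,\eta^{9/10}=C\sqrt{\mathcal E_i}\,d^{-3/4}.$$
By (3), the total change is at most $CD/(\delta_0d^{1/4})\le C\delta_0$. Replacing $F$ by $\mathbf 1_{Q>0}$ and $\tilde T$ by $T$ costs a further $C\delta_0$. $\square$

*Proof of Theorem 1(a).* For nonconstant $Q\in\mathcal P_{k,D}$, we have $\mathrm{Top}(Q)=\{Q-t>0\}$ with $Q-t\in\mathcal P_{k,D}$. So Theorems 6 and 7 apply to this event.

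Let $p\le d^{7/8}$ and take $\delta=\delta_0$. Since $\bar h$ is nondecreasing, $\mathrm{Top}(L)$ maximizes $\mathbb E[\mathbf 1_A\bar h(L)]$ among events $A$ of probability $\tau$. By (8) and (9), every nonconstant $Q\in\mathcal P_{k,D}$ has $\mathrm{rec}(Q)\le\Lambda+C\delta_0$, while $L\in\mathcal P_{k,D}$ has $\mathrm{rec}(L)\ge\Lambda-C\delta_0$.

Let $p>d^{7/8}$. By Theorem 7, every $Q\in\mathcal P_{k,D}$ has $|\mathrm{rec}(Q)-\tau|\le C\delta_0$. We also have, for all $p$,
$$|\Lambda-\tau|\le C\rho.\tag{10}$$
Indeed, for $\rho\le1/2$ the probability $\Pr[\rho Z_1+\sigma Z_2>z\mid Z_1]$ is within $C\rho(1+|Z_1|)$ of $\tau$, and for larger $\rho$ the bound is trivial. In the present case $p>k$, so $\rho^2\le2(1-\sigma)\le2\sum_{j\le k}(2j+1)/p\le Cd^{-7/8}$. Therefore
$$|\mathrm{rec}(Q)-\Lambda|\le C\delta_0\quad\text{for all }Q\in\mathcal P_{k,D}\text{ when }p>d^{7/8}.\tag{11}$$
This completes the proof. $\square$

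### A.3 The Recall of Regression: Part (b)

Take $D=k$, so that $\delta_0\to0$. By (11), we may assume that $p\le d^{7/8}$. We first show that regression learns $L$, and then pass to the recall.

**The labels.** Put $\gamma=\sqrt v/(\mu\sqrt d)=p/\sqrt{(2p+1)d}$. Then $\gamma\le d^{-1/16}$ and $\|x\|_p^p=d\mu(1+\gamma X)$. An increasing affine change of the labels does not alter the fitted ranking, so we may use the labels
$$Y=\frac p\gamma\bigl((1+\gamma X)^{1/p}-1\bigr).$$
For $u>-1$ we have $\ln(1+u)\le p((1+u)^{1/p}-1)\le u$. Hence $|Y-X|\le\gamma X^2$ when $\gamma X\ge-1/2$. Otherwise $|Y-X|\le p/\gamma\le2d$, and by Chernoff's bound this case has probability at most $e^{-d\mu/8}\le e^{-d^{1/8}/16}$. Since $\mathbb EX^4\le3+12p/d$, we obtain $\|Y-X\|_{L^2}\to0$.

The projection of $X$ onto $\mathcal A_k$ is $L$. So the projection $Q^*$ of $Y$ onto $\mathcal A_k$ satisfies $\|Q^*-L\|_{L^2}\to0$ and $\|Y-Q^*\|_{L^2}\le C$.

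**The sample.** We follow the standard analysis of least squares in [10]. Let $\phi(x)\in\mathbb R^{1+kd}$ list the constant $1$ and the orthonormal Legendre polynomials on $[0,1]$ of degrees $1,\dots,k$ in each variable. This is an orthonormal basis of $\mathcal A_k$, and $\|\phi(x)\|^2\le Kd$. Denote the sample by $x^1,\dots,x^N$, and put
$$\Sigma=\frac1N\sum_j\phi(x^j)\phi(x^j)^{\mathsf T},\qquad y=\frac1N\sum_j\phi(x^j)\,(Y-Q^*)(x^j).$$
When $\Sigma$ is invertible, $\widehat Q-Q^*$ has coefficient vector $\Sigma^{-1}y$.

The matrix Chernoff bound [11, Theorem 1.1] applies to independent positive semidefinite $n\times n$ matrices of norm at most $b$ whose sum has mean $I$. It shows that the least eigenvalue of the sum is at most $1/2$ with probability at most $ne^{-1/(8b)}$. For $\Sigma$, this bound is $(1+kd)e^{-N/(8Kd)}\to0$. The summands of $y$ are independent and centered, so $\mathbb E\|y\|^2\le Cd/N\to0$. Consequently
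$$\varepsilon:=\|\widehat Q-L\|_{L^2}\to0\quad\text{in probability}.$$

**The recall.** Fix the sample. If $\widehat Q$ is constant, then $\rho\le\varepsilon$, and (10) gives $|\mathrm{rec}(\widehat Q)-\Lambda|\le C\varepsilon$. Otherwise let $A=\mathrm{Top}(\widehat Q)$ and $A^*=\mathrm{Top}(L)=\{L>t^*\}$. These events have equal probability, and $\mathbb E[(\mathbf 1_{A^*}-\mathbf 1_A)\widehat Q]\le0$. Thus
$$\mathbb E\bigl[|L-t^*|\,\mathbf 1_{A\triangle A^*}\bigr]=\mathbb E[(\mathbf 1_{A^*}-\mathbf 1_A)L]\le\varepsilon.$$
For $\bar h$ as in Theorem 6, it follows that
$$\bigl|\mathbb E[(\mathbf 1_{A^*}-\mathbf 1_A)\bar h(L)]\bigr|=\bigl|\mathbb E[(\mathbf 1_{A^*}-\mathbf 1_A)(\bar h(L)-\bar h(t^*))]\bigr|\le C\varepsilon/\delta.$$
By (8) and (9), $|\mathrm{rec}(\widehat Q)-\Lambda|\le C(\delta+\varepsilon/\delta)$. Taking $\delta=\min\{1,\delta_0+\sqrt\varepsilon\}$ proves Theorem 1(b). $\square$

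### A.4 Better Scores at the Threshold: Part (c)

Now $k,\tau,p$ and $c$ are fixed, and constants may depend on all four. We write $L_d,R_d$ for the sums $L,R$ of A.2 and keep the plain letters for their limits. The symbol $o_P(1)$ denotes a term that tends to zero in probability as $d\to\infty$. A small parameter $a>0$, independent of $d$, will be fixed at the end.

**A statistic correlated with the residual.** Since $p\notin\{1,\dots,k\}$, we have $\sigma_{k+1,p}<\sigma_{k,p}$. So $r$ is not orthogonal to $u^{k+1}$. With $q_1=u-\frac12$ and $q_2=u^k-\frac1{k+1}$, this gives $\int_0^1rq_1q_2\ne0$. By polarization, a multiple $q$ of $q_1+q_2$ or of $q_1-q_2$ satisfies
$$\deg q\le k,\qquad\int_0^1q=0,\qquad\int_0^1q^2=1,\qquad\kappa:=\int_0^1rq^2\ne0.$$
Define
$$U_d=\frac1{\sqrt d}\sum_jq(x_j),\qquad W_d=\frac1{\sqrt d}\sum_j\bigl(q(x_j)^2-1\bigr),\qquad\Theta_d=ad^{1/4}U_d\bmod2\pi.$$
Then $(L_d,R_d,U_d,W_d,\Theta_d)$ converges in law to $(L,R,U,W,\Theta)$, where $(L,R,U,W)$ is centered Gaussian and $\Theta$ is an independent uniform angle. To see this, consider the joint characteristic function with integer frequency $m$ in the angle. For $m=0$, the central limit theorem applies. For $m\ne0$, it is the $d$th power of $1-(m^2a^2/2+o(1))d^{-1/2}$, and so it tends to $0$.

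In the limit, $L$ and $R$ are independent with variances $\rho^2$ and $\sigma^2$, and $\operatorname{Cov}(R,W)=\kappa$. Write $W=\beta L+W'$ with $(R,W')$ independent of $L$. Then $\operatorname{Cov}(R,W')=\kappa$, so $W'$ has positive variance. The limiting target is $T_\infty=\{L+R>z\}$. With $u_0=\rho z$, we have $\Pr[L>u_0]=\tau$ and $\Pr[\{L>u_0\}\cap T_\infty]=\tau\Lambda$.

**A better rule in the limit.** Put $b=-\frac12\operatorname{sgn}\kappa$ and $\chi(y)=\Pr[b+e^y\cos\Theta>0]$. The function $\chi$ is monotone, and near $0$ it equals $\frac1\pi\arccos(-be^{-y})$. Hence $\chi'(0)=\operatorname{sgn}\kappa/(\pi\sqrt3)$, and $|\chi(y)-\chi(0)|\le C|y|$ for all $y$. Let $E=\{b+e^{a^2W/2}\cos\Theta>0\}$, and put
$$m_1(u)=\Pr[E\mid L=u],\qquad m_2(u)=\Pr[T_\infty\mid L=u],\qquad m_{12}(u)=\Pr[E\cap T_\infty\mid L=u].$$
These are the expectations of $\chi(a^2(\beta u+W')/2)$, of $\mathbf 1_{R>z-u}$, and of their product. Both factors are monotone $[0,1]$-valued functions of shifts of variables with bounded densities. So they are Lipschitz in $u$ as elements of $L^1$, and $m_1,m_2,m_{12}$ are Lipschitz uniformly in $a$. By dominated convergence, as $a\to0$,
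$$\Delta:=m_{12}(u_0)-m_1(u_0)m_2(u_0)=\frac{a^2}2\,\chi'(0)\,\frac{\kappa}{\sigma^2}\,\mathbb E[R\,\mathbf 1_{R>z-u_0}]+o(a^2).$$
The coefficient of $a^2$ is positive.

Let $\alpha=m_1(u_0)$ and $w\in(0,1)$. We change the rule $\{L>u_0\}$ only on the window $I=[u_0-(1-\alpha)w,\ u_0+\alpha w]$, by selecting
$$\mathcal S=\{L>u_0+\alpha w\}\cup\bigl(\{L\in I\}\cap E\bigr).$$
Let $\varphi$ be the density of $L$. Uniformly in $a$,
$$\Pr[\mathcal S]-\tau=\int_Im_1\varphi-\int_{u_0}^{u_0+\alpha w}\varphi=O(w^2),$$
$$\Pr[\mathcal S\cap T_\infty]-\tau\Lambda=\int_Im_{12}\varphi-\int_{u_0}^{u_0+\alpha w}m_2\varphi=w\,\varphi(u_0)\,\Delta+O(w^2).$$
Take $w$ to be a sufficiently small constant times $a^2$. Then there is $c_1>0$ such that, for all small $a$,
$$\Pr[\mathcal S\cap T_\infty]-|\Pr[\mathcal S]-\tau|\ge\tau\Lambda+c_1a^4.\tag{12}$$

There is a univariate polynomial $A$, depending on $a$, such that
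$$\mathcal S'=\{A(L)+e^{a^2W/2}\cos\Theta>0\}\quad\text{satisfies}\quad\Pr[\mathcal S\triangle\mathcal S']\le a^5.\tag{13}$$
To find it, start with the step function that equals $b$ on $I$, equals $M$ to the right of $I$, and equals $-M$ to the left. For large $M$, it satisfies (13) with $a^5/2$ in place of $a^5$. Then approximate it by polynomials in $L^2(\varphi)$. The corresponding events converge because the expression compared with $0$ has no atoms, $\Theta$ being uniform and independent.

**Realizing the rule by a polynomial.** We approximate the two terms in (13) separately.

For the first term, let $e_m$ be the $m$th elementary symmetric polynomial in the numbers $\ell(x_j)/(\rho\sqrt d)$. It has degree at most $k$ in each variable and total degree at most $km$. Taking logarithms and using the law of large numbers, we have, uniformly for complex $|t|\le1$,
$$\sum_me_mt^m=\prod_j\Bigl(1+\frac{t\,\ell(x_j)}{\rho\sqrt d}\Bigr)=e^{tL_d/\rho-t^2/2}+o_P(1).$$
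Cauchy's formula gives the classical relation $m!\,e_m=\mathrm{He}_m(L_d/\rho)+o_P(1)$, where $\mathrm{He}_m$ is the $m$th Hermite polynomial (see [12]). Expanding $A$ in this basis, we obtain a polynomial $A_d(x)=A(L_d)+o_P(1)$. It has degree at most $k$ in each variable, and its total degree is bounded independently of $d$.

For the second term, define for complex $|t|<1/\sup|q|$ the analytic function
$$G(t)=\exp\Bigl(-d\int_0^1\log(1+\mathrm it\,q(u))\,du\Bigr)\prod_j\bigl(1+\mathrm it\,q(x_j)\bigr).$$
The first factor does not depend on $x$. So the coefficient of $t^m$ in $G$ is a complex polynomial in $x$ of degree at most $k$ in each variable and total degree at most $km$. With $S_m=\sum_j\bigl(q(x_j)^m-\int_0^1q^m\bigr)$, we have
$$G(t)=\exp\sum_{m\ge1}\frac{(-1)^{m-1}(\mathrm it)^m}m\,S_m,\qquad\mathbb E|S_m|\le\sqrt d\,\sup|q|^m.$$
Put $t_0=ad^{-1/4}$. On the disk $|t|\le2t_0$, the supremum of the contribution of all $m\ge3$ has expectation $O(d^{-1/4})$. Thus, uniformly on this disk,
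$$G(t)=\exp\Bigl(\mathrm it\sqrt d\,U_d+\tfrac12t^2\sqrt d\,W_d+o_P(1)\Bigr).\tag{14}$$
In particular, $\operatorname{Re}G(t_0)=e^{a^2W_d/2}\cos\Theta_d+o_P(1)$.

Let $n=\lfloor cd^{1/4}/k\rfloor$, and let $G_{\le n}$ be the Taylor polynomial of $G$ of order $n$ at $t=0$. On the event $B_d=\{|U_d|\le c/(4ka)\}$, Cauchy's estimate and (14) give
$$|G(t_0)-G_{\le n}(t_0)|\le2^{-n}\max_{|t|=2t_0}|G(t)|\le2^{-n}\exp\Bigl(\frac{n+1}2+2a^2|W_d|+o_P(1)\Bigr)=o_P(1),$$
since $\ln2>1/2$. Our score is
$$Q_d=A_d+\operatorname{Re}G_{\le n}(t_0).$$
For large $d$ it lies in $\mathcal P_{k,\lfloor cd^{1/4}\rfloor}$. On $B_d$ it satisfies
$$Q_d=A(L_d)+e^{a^2W_d/2}\cos\Theta_d+o_P(1).\tag{15}$$
Moreover, $\lim_d\Pr[B_d^c]=\Pr[|U|>c/(4ka)]\le a^5$ for all small $a$, because $U$ is a standard Gaussian.

**The recall of the score.** By (13) and (15), for small $a$ and large $d$ the probability $\Pr[Q_d>0]$ is close to $\tau$, so $Q_d$ is nonconstant. The events $\mathrm{Top}(Q_d)$ and $\{Q_d>0\}$ are nested. Hence
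$$\tau\,\mathrm{rec}(Q_d)\ge\Pr[\{Q_d>0\}\cap T]-\bigl|\Pr[Q_d>0]-\tau\bigr|.$$
Here $T=\{L_d+R_d>z_d\}$ with $z_d\to z$. We pass to the limit using (15), the joint convergence in law, and the absence of atoms. The exceptional event $B_d^c$ and the approximation (13) each change the two probabilities on the right by at most $a^5$. By (12),
$$\liminf_{d\to\infty}\ \tau\,\mathrm{rec}(Q_d)\ge\tau\Lambda+c_1a^4-4a^5.$$
For a sufficiently small $a$, the right side exceeds $\tau\Lambda$. This proves Theorem 1(c). $\square$
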